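\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}

\title{A First-Moment Proof of Full Rank\\ for Sparse + Low-Rank Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank attention matrix can regain full rank when a sparse branch is added to it. Heidari, Rahimi and Moon bound the probability that this fails by a sum over large rectangles that the sparse support might miss. Their proof passes through maximum matchings, structural rank and the deficiency form of Hall's theorem. We prove the same theorem, with the same hypotheses and the same bound, without matching theory. We fill the support with uniform residues modulo a prime $p>2^n$ and compute the expected number of null vectors. If no large rectangle is missed, this expectation is less than $p^{r+1}$, where $r$ is the rank budget of the low-rank branch. The sparse branch therefore has corank at most $r$, and changing $r$ of its columns makes it invertible. The proof is self-contained and uses no induction, alternating path or minimal counterexample.
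\end{abstract}

\section{Introduction}
\label{sec:introduction}

Efficient Transformers often replace the dense $n\times n$ attention matrix by a sparse matrix, a low-rank matrix, or a combination of the two. The ELSAA method of \citet{heidari2026} is of the third kind. Its authors model it by $S_\Omega+BA$, where $S_\Omega$ has a random support $\Omega$ and $BA$ has rank at most $r$. Their main theoretical result, Theorem~4.6, is a lower bound on the probability that this matrix is invertible.

The difficulty of that theorem lies in one deterministic implication. Write $N(I)$ for the set of columns that $\Omega$ joins to a set $I$ of rows. If the entries of $S_\Omega$ are in general position, then
\begin{equation}
  |N(I)|\ge |I|-r\ \text{ for all } I
  \qquad\Longrightarrow\qquad
  \rank S_\Omega\ge n-r .
  \label{eq:core}
\end{equation}
\citet{heidari2026} quote Hall's theorem to obtain a matching of size $n-r$, and then convert the matching into a nonzero minor. However, neither side of \eqref{eq:core} mentions a matching.

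We go directly from one side to the other by counting. Put independent uniform elements of $\mathbb F_p$ on $\Omega$. At most $p^{|I|}$ vectors have support $I$, and each of them is a left null vector with probability $p^{-|N(I)|}$. By the hypothesis of \eqref{eq:core}, each of the $2^n$ supports thus contributes at most $p^r$ null vectors on average. For $p>2^n$ the total is too small to fill a space of dimension $r+1$.

We make two simplifications. First, this count replaces both Hall's theorem and the theorem that generic rank equals matching number. Second, we handle the low-rank branch by replacing columns, which removes the rank normal form and the change of variables used in the original proof.

\section{Related Work}
\label{sec:related}

\paragraph{Rank of sparse plus low-rank attention.}
The model and the theorem are due to \citet{heidari2026}, and we know of no later proof. We keep two of their steps: the union bound over empty rectangles, and the use of a single witness to show that a determinant polynomial is nonzero. Union bounds of this kind go back to \citet{erdos1964}.

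\paragraph{Matchings and generic rank.}
Implication \eqref{eq:core} is classical. It follows from the theorem of \citet{hall1935}, in the deficiency form of \citet{ore1955}, together with the equality of generic rank and matching number \citep{edmonds1967}. Short proofs of the matching theorem use a two-case induction \citep{halmos1950}, a minimal subgraph satisfying Hall's condition \citep{rado1967}, or a minimal counterexample to K\H{o}nig's theorem \citep{rizzi2000}; see \citet{cameron2025} for the history. The closest earlier route to \eqref{eq:core} is the linear-algebra argument of \citet{edmonds1967}, presented in \citet[Chapter~2]{kung2009}, which also links rank directly to neighborhoods. It takes a minimal dependent set of rows, solves for the dependency from a nonsingular block, and shows that a further nonzero column would contradict algebraic independence. \citet{lovasz1989} extends \eqref{eq:core} to spaces spanned by rank-one matrices, and \citet{weaver2026} reviews such extensions. We use none of these results.

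\paragraph{Random matrices over finite fields.}
Counting null vectors in expectation is a standard way to bound rank \citep{blomer1997,darling2014}. Uniform matrices with a prescribed zero pattern are studied by \citet{salmond2014}, and \citet{rossmann2019} determine their average kernel sizes in much greater generality than we need. The identity in \eqref{eq:count} below is therefore not new. The idea that a random code attains a cut bound, shown by grouping the error events by cut, comes from network information theory \citep{ahlswede2000,avestimehr2011}. Our contribution is to use this count, at one large prime, in place of the matching theory behind the real full-rank theorem.

\section{A Counting View of Sparse + Low-Rank Attention}
\label{sec:theory}

We recall the setting of \citet[Section~4]{heidari2026}. Fix integers $n\ge1$ and $r\ge0$, and let $Q_i,K_j\in\mathbb R^d$, for $i,j\in[n]$, be nonzero queries and keys. The sparse branch $S_\Omega\in\mathbb R^{n\times n}$ agrees with the exact attention kernel on $\Omega\subseteq[n]\times[n]$ and vanishes elsewhere. The low-rank branch is the product of $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times n}$.

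\begin{definition}[Collision probabilities]
Let $\theta_{ij}\in[0,\pi]$ be the angle between $Q_i$ and $K_j$. For an exponent $\gamma>0$ and $L_{\mathrm s}$ hash trials, put
\[
  q_{ij}:=1-\bigl(1-(1-\theta_{ij}/\pi)^{\gamma}\bigr)^{L_{\mathrm s}} .
\]
\end{definition}

\begin{definition}[Neighborhood]
For $I\subseteq[n]$, put $N(I):=\{j\in[n]:(i,j)\in\Omega\text{ for some }i\in I\}$.
\end{definition}

\begin{assumption}[Independent edges]
\label{as:edges}
Given $Q,K$, the events $(i,j)\in\Omega$ are independent and have probabilities $q_{ij}$.
\end{assumption}

\begin{assumption}[Generic branches]
\label{as:generic}
The matrix $S_\Omega$ is in general position on its support: a minor of $S_\Omega$ vanishes only if it is the zero polynomial in the entries indexed by $\Omega$. Given $Q,K,\Omega$, the pair $(B,A)$ has an absolutely continuous law.
\end{assumption}

These are Assumptions~4.3 and~4.4 of \citet{heidari2026}, with general position spelled out as the property that their proof uses. It holds for algebraically independent entries, and it holds almost surely for entries with a joint density.

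\begin{proposition}[Full rank for a fixed support]
\label{prop:fixed}
Fix $\Omega$ such that
\begin{equation}
  |N(I)|\ge|I|-r\qquad\text{for all } I\subseteq[n].
  \label{eq:coverage}
\end{equation}
Under Assumption~\ref{as:generic}, the matrix $S_\Omega+BA$ is almost surely invertible.
\end{proposition}

Thus full rank can be lost only when the random support violates \eqref{eq:coverage}. The theorem bounds the probability of that event.

\begin{theorem}[Full-rank theorem of Heidari, Rahimi and Moon]
\label{thm:main}
Put $R:=r+1$ and
\[
  \Lambda(I,U):=\sum_{i\in I,\ j\in U}q_{ij},
  \qquad
  \Delta_r(Q,K):=
  \sum_{\substack{I,U\subseteq[n]\\ |I|\ge R,\ |U|\ge R,\ |I|+|U|\ge n+R}}
  e^{-\Lambda(I,U)} .
\]
Under Assumptions~\ref{as:edges} and~\ref{as:generic},
\[
  \mathbb P\bigl[\rank(S_\Omega+BA)=n\bigm|Q,K\bigr]\ge1-\Delta_r(Q,K).
\]
\end{theorem}

Both statements are proved in full in Appendix~\ref{app:proofs}. The proof works for arbitrary $q_{ij}\in[0,1]$. Since the bound is unchanged, the high-probability corollaries in Appendix~C of \citet{heidari2026} follow from it as before.

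\section{Discussion}
\label{sec:discussion}

\begin{table}[ht]
\centering
\small
\caption{The steps of the two proofs. Lemma numbers refer to \citet{heidari2026}.}
\label{tab:steps}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Sparse branch & Hall's theorem with deficiency (Lemma B.5, quoted) & One expectation\\
              & and structural rank $=$ matching number (Lemma B.3) & \\
Low-rank branch & Normal form and change of variables (Lemma B.1) & Column replacement\\
Random support & Union bound (Lemma B.6) & The same union bound\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The hard step becomes a computation.}
Table~\ref{tab:steps} compares the two proofs. To be self-contained, the matching route must prove a matching theorem, allow for the deficiency $r$, and pass from matchings to minors. Edmonds's route avoids matchings, but it must still locate a violating set of rows by an extremal choice and then analyze that set. The count never locates a set or builds a matching. It sums over all sets of rows, and hypothesis \eqref{eq:coverage} bounds the sum term by term. The deficiency needs no separate treatment, because $r$ is only an exponent in that bound.

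\paragraph{No combinatorial theorem is assumed.}
Beyond elementary linear algebra and probability, we use two facts: there are arbitrarily large primes, and the zero set of a nonzero real polynomial has Lebesgue measure zero. The original proof also uses the second. Hall's theorem and the structural rank formula are consequences of the count (Remark~\ref{rem:matching}).

\section{Conclusion}

The full-rank guarantee for sparse plus low-rank attention follows from a count of null vectors modulo one prime, a replacement of at most $r$ columns, and a union bound. This gives the theorem of \citet{heidari2026} for every $n$ and $r$, with no loss in the bound.

\appendix

\section{Proofs and Additional Remarks}
\label{app:proofs}

We treat the sparse branch, the low-rank branch and the random support in that order. The closing remarks are not needed for the theorem.

\subsection{Counting null vectors}

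\begin{lemma}[Rank of the sparse branch]
\label{lem:count}
If $\Omega$ satisfies \eqref{eq:coverage} and $S_\Omega$ is in general position, then $\rank S_\Omega\ge n-r$.
\end{lemma}

\begin{proof}
Take a prime $p>2^n$. Let $X\in\mathbb F_p^{n\times n}$ have independent uniform entries on $\Omega$ and zeros elsewhere. Fix $x\in\mathbb F_p^n$ with support $I$. The coordinates $(x^\top X)_j=\sum_{i\in I}x_iX_{ij}$ come from different columns, so they are independent. The $j$th coordinate is uniform if $j\in N(I)$ and is zero otherwise. Hence $\mathbb P[x^\top X=0]=p^{-|N(I)|}$. Summing over $x$ and using \eqref{eq:coverage},
\begin{equation}
  \mathbb E\bigl[p^{\,n-\rank X}\bigr]
  =\mathbb E\,\bigl|\{x:x^\top X=0\}\bigr|
  =\sum_{I\subseteq[n]}(p-1)^{|I|}\,p^{-|N(I)|}
  \le 2^np^r<p^{r+1}.
  \label{eq:count}
\end{equation}
So some outcome $X$ has rank at least $n-r$, and thus a nonzero minor of order at least $n-r$. This minor is an integer polynomial in the entries indexed by $\Omega$. It takes a nonzero value modulo $p$, so it is not the zero polynomial. By general position it does not vanish at $S_\Omega$.
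\end{proof}

\subsection{Proof of the fixed-support proposition}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
By Lemma~\ref{lem:count}, the columns of $S_\Omega$ can be turned into a basis of $\mathbb R^n$ by replacing at most $r$ of them. Replacing column $j$ adds a matrix of the form $be_j^\top$, so the resulting invertible matrix is $S_\Omega+B_0A_0$ for some $B_0\in\mathbb R^{n\times r}$ and $A_0\in\mathbb R^{r\times n}$. Thus $\det(S_\Omega+BA)$ is a nonzero polynomial in $(B,A)$. Its zero set has Lebesgue measure zero, and hence probability zero.
\end{proof}

\subsection{Proof of the full-rank theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All probabilities are conditional on $Q,K$. By Proposition~\ref{prop:fixed}, it suffices to show that \eqref{eq:coverage} fails with probability at most $\Delta_r(Q,K)$. If it fails at $I$, put $U:=[n]\setminus N(I)$. Then $\Omega$ misses $I\times U$ and $|I|+|U|\ge n+R$. Since neither set has more than $n$ elements, both have at least $R$. So $(I,U)$ indexes a term of $\Delta_r(Q,K)$. For each fixed pair $(I,U)$, Assumption~\ref{as:edges} gives
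\[
  \mathbb P\bigl[\Omega\cap(I\times U)=\emptyset\bigr]
  =\prod_{i\in I,\ j\in U}(1-q_{ij})\le e^{-\Lambda(I,U)} .
\]
Summing over the pairs in $\Delta_r(Q,K)$ proves the theorem.
\end{proof}

\subsection{Technical remarks}

\begin{remark}[The meaning of general position]
The theorem remains true if general position means only that $S_\Omega$ has the largest rank among the real matrices vanishing outside $\Omega$. The nonzero polynomial found in Lemma~\ref{lem:count} is nonzero at some real point, so this largest rank is at least $n-r$. General position is used nowhere else.
\end{remark}

\begin{remark}[The matching statements as consequences]
\label{rem:matching}
Let $\nu$ be the largest size of a matching in $\Omega$, and let $\delta:=\max_I(|I|-|N(I)|)\ge0$. For $S_\Omega$ in general position,
\[
  n-\delta\le\rank S_\Omega\le\nu\le n-\delta .
\]
The first inequality is Lemma~\ref{lem:count} with $\delta$ in place of $r$. The second holds because the expansion of a nonzero minor has a nonzero term. The third holds because a matching leaves at least $|I|-|N(I)|$ rows of $I$ unmatched. This proves the deficiency form of Hall's theorem and the structural rank formula together.

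Replacing only $\min\{r,n-\nu\}$ columns in the proof of Proposition~\ref{prop:fixed} now shows that some minor of $S_\Omega+BA$ of order $\min\{n,\nu+r\}$ is a nonzero polynomial in $(B,A)$. With subadditivity of rank, this gives $\rank(S_\Omega+BA)=\min\{n,\nu+r\}$ almost surely, which is Proposition~4.5 of \citet{heidari2026}.
\end{remark}

\end{document}
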